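# Technical Report: Collision-Free Pushing of Disks in a Known Polygonal Workspace Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an algorithm can decide if a disk robot is able to push disk-shaped objects to their goals in a bounded polygonal workspace with holes. Objects are pushed one at a time, and any contact with a wall or between objects counts as a collision, so every plan has positive clearance. We prove that the problem is undecidable whenever the velocity of a pushed object is confined to a cone of half-angle less than $90^\circ$ about the contact normal. For each such cone, this holds in one fixed workspace with a fixed set of congruent objects, and the clearance that a solvable task allows has no computable lower bound. The angle is sharp: from $90^\circ$ on, and in particular for a robot with a gripper, the problem is decidable.

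## I. INTRODUCTION

Vasilopoulos, Vega-Brown, Arslan, Roy and Koditschek [1] study a version of the Warehouseman's Problem in which one disk robot drives to a disk-shaped object, grips it and pushes it into place. Their reactive layer executes plans supplied by a probabilistically complete deliberative planner. They point out that it is not understood which manipulation problems admit a planner that also reports when no plan exists. We answer this question for disks moved with positive clearance, and find that the answer depends on the gripper.

### A. Motivation and Related Work

When the objects move by themselves, rearrangement is PSPACE-hard [2] and solvable in polynomial space [3]. Wilfong [4] introduced objects that move only when a robot holds them. Decidability with continuous grasps was shown for one object in [5]. Vendittelli, Laumond and Mishra [6] treat several objects under an openness hypothesis, and Deshpande et al. [7] treat a wider prehensile class. Vega-Brown and Roy [8] place task and motion planning in PSPACE under an accessibility condition, and show that it is undecidable when arbitrary semialgebraic constraints may be prescribed. Theirs is the closest negative result we know. In our problem the rule of motion is fixed, and only walls and disks can be chosen. Pushing on a bounded grid (Sokoban) is PSPACE-complete [9].

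We borrow several ideas. Routes cross by a theorem of Demaine, Grosof, Lynch and Rudoy [10]. Our door is a continuous form of the pass-reset device of [9] and the self-closing door of [11]. Storing a counter in the exponent of a real variable is standard for hybrid automata [12], and Henzinger and Raskin [13] showed that undecidability there does not depend on exact equality tests.

### B. Contributions

Let $\theta$ be the largest permitted angle between an object's velocity and the contact normal. For every $\theta<\pi/2$ we construct a fixed rational polygonal workspace, with congruent objects, in which the existence of a collision-free plan is undecidable (Theorem 1). The input consists of the starting positions of two objects. In this workspace no computable lower bound holds for the clearance of solvable tasks (Corollary 1). For $\theta\ge\pi/2$ the problem is decidable (Theorem 2). That statement is close to [6], [7], and we prove it to locate the threshold.

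The main difficulty is that positive clearance rules out exact rails, exact copying and equality tests, while contacts between disks are nonlinear. We store an integer in the ratio of two displacements that both shrink geometrically. The nonlinear errors are then summable over computations of any length, and imprecise placement never helps the robot pass a test.

### C. Organization of the paper

Section II defines the model. Section III converts systems of linear inequalities into workspaces. Section IV builds a finite control, and Section V builds a counter. Section VI combines them to prove undecidability. Section VII treats the gripper, and Section VIII discusses limits and open questions.

## II. PROBLEM FORMULATION

The workspace $\mathcal W\subset\mathbb R^2$ is a bounded open polygonal set, possibly with holes. The robot is a closed disk with center $\mathbf x$ and radius $r$. The objects are closed disks with centers $\mathbf p_i$ and radii $\rho_i$, $1\le i\le n$. A configuration $\mathbf z=(\mathbf x,\mathbf p_1,\dots,\mathbf p_n)$ is *free* if all the disks lie in $\mathcal W$, the objects are pairwise disjoint, and $\|\mathbf x-\mathbf p_i\|\ge r+\rho_i$ for all $i$, with equality for at most one $i$.

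**Definition 1.** For $\theta\in[0,\pi]$, a *$\theta$-plan* is a continuous path of free configurations made of finitely many $C^1$ pieces, each of one of two kinds.

- In a *transit*, all objects are at rest.
- In a *push*, the robot stays in contact with one object $i$, the others are at rest, and
$$\dot{\mathbf p}_i\cdot(\mathbf p_i-\mathbf x)\ \ge\ \|\dot{\mathbf p}_i\|\,\|\mathbf p_i-\mathbf x\|\cos\theta .$$

A plan is *straight* if its transits are polygonal and each push translates the robot and the object together in the direction $\mathbf p_i-\mathbf x$.

A straight plan is a $\theta$-plan for every $\theta$, and a forward-only differential drive robot can follow it. In quasi-static pushing [14] of a disk with rotationally symmetric support friction, the center moves parallel to the applied force. One can then take $\tan\theta$ to be the coefficient of friction at the contact, so $\theta<\pi/2$. The gripper of [1] also lets the robot turn in place while holding an object. We call this motion a *swing*. It is allowed once $\theta\ge\pi/2$.

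The *clearance* of a plan is the least distance, over the whole plan, from a disk to $\partial\mathcal W$ or between two objects. It is positive by compactness.

A *task* specifies the workspace, the radii, a free starting configuration, goals $\mathbf p_i^*$ and a tolerance $\delta>0$, all rational. It is *solvable* if some $\theta$-plan ends with $\|\mathbf p_i-\mathbf p_i^*\|<\delta$ for all $i$.

In Sections III–VI all objects have radius $\rho=5$. We fix $\theta<\pi/2$ and an angle $\gamma\in(0,\tfrac12)$, with rational sine and cosine, such that $\theta+3\gamma<\pi/2$.

## III. GEOMETRY OF CAGED OBJECTS

Each object will be caged near a nominal position, and a small robot will reach it only at chosen places.

### A. Cells and layouts

A *cell* is a finite connected union of nominal disks of radius $\rho$, with rational centers $\mathbf c_i$ and disjoint interiors. A *mark* on disk $i$ is a rational unit vector $\mathbf u$, located at $\mathbf c_i+\rho\mathbf u$. Marks have distinct locations and avoid the points of tangency. Each mark is a *stop*, a *window* or a *gate*. Windows and gates lie on the outer boundary of the cell. A window has one *mouth*, and a gate has two, one on each side.

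A *layout* consists of finitely many disjoint cells and noncrossing polygonal trees drawn outside them, called *rooms*. Every mouth is attached to exactly one room.

Write $\mathbf d_i=\mathbf p_i-\mathbf c_i$ for the displacements. We associate a linear *form* with each tangent pair, stop and gate:
$$
\ell=\frac{\mathbf c_j-\mathbf c_i}{2\rho}\cdot(\mathbf d_i-\mathbf d_j)\quad\text{(tangent pair)},\qquad
\ell=\mathbf u\cdot\mathbf d_i\quad\text{(stop or gate)}.
$$

### B. From a layout to a workspace

Given a layout, choose a small rational $r$ and then a much smaller rational $\eta$. Only finitely many smallness conditions will be imposed. The workspace is the union of the following open rational polygons.

- *Cavities.* For disk $i$, take a convex polygon between the open balls of radii $\rho+\eta$ and $\rho+2\eta$ about $\mathbf c_i$. For each stop $\mathbf u$ of the disk, intersect it with the half-plane $\{\mathbf y:\mathbf u\cdot(\mathbf y-\mathbf c_i)<\rho\}$.
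- *Ports.* At a window or gate $\mathbf u$, let $(s,t)$ denote the point $\mathbf c_i+(\rho+s)\mathbf u+t\mathbf u^\perp$. Take the rectangle $-r<s<10r$, $|t|<10r$. For a gate, delete the closed triangle with vertices $(2r,0)$ and $(10r,\pm r)$. The mouth of a window is at $(10r,0)$, and the mouths of a gate are at $(10r,\pm5r)$.
- *Corridors.* Thicken the rooms into pairwise disjoint corridors, wide enough for the robot. They overlap the ports only around their own mouths and stay more than $2r$ from every nominal disk.

We count a window's port, and each half $t>0$ or $t<0$ of a gate's port, as part of the room of its mouth. For a gate on disk $i$, put $\mathbf g=\mathbf c_i+(\rho+r)\mathbf u$. The gate is *open* if $\|\mathbf g-\mathbf p_i\|>\rho+r$. In particular, a gate with negative form is open.

The displacements are *safe* if all $\|\mathbf d_i\|<\eta$ and all tangent pairs and stops have negative forms. All plans below start from safe displacements, with the robot in a corridor.

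**Lemma 1.** *Along every plan:*

(i) *$\|\mathbf d_i\|<3\eta$ for all $i$.*

(ii) *The robot's center stays in the ports and corridors. The robot touches an object only from a port of that object, and changes rooms only by crossing an open gate.*

(iii) *Every stop has negative form. Every tangent pair and every open gate satisfies $\ell<\frac1{10}\sum\|\mathbf d_i\|^2$, where the sum is over the disks that occur in $\ell$.*

*Proof.* (i) Choose a unit vector $\mathbf v$ such that $\pm\mathbf v,\pm\mathbf v^\perp$ avoid the marks and tangencies of disk $i$. For each of these four directions $\mathbf w$, the point $\mathbf c_i+(\rho+2\eta)\mathbf w$ lies outside $\mathcal W$. Its distance from $\mathbf p_i$ therefore exceeds $\rho$, which gives $\mathbf w\cdot\mathbf d_i<2\eta+\|\mathbf d_i\|^2/10$. For some $\mathbf w$, the left side is at least $\|\mathbf d_i\|/\sqrt2$. Hence $\|\mathbf d_i\|=3\eta$ is impossible when $\eta<1/10$, and the claim follows by continuity.

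(ii) By (i), $\|\mathbf x-\mathbf c_i\|>\rho+r-3\eta>\rho+2\eta$, so $\mathbf x$ lies in no cavity. The corridors and the ports of other disks are too far from disk $i$ for contact. To change rooms, $\mathbf x$ must pass through a point $(s,0)$ of a gate's port. The robot avoids the vertex $(2r,0)$, so $s<r$. Distance from $\mathbf p_i$ increases with $s$ in the port, so $\|\mathbf g-\mathbf p_i\|>\|\mathbf x-\mathbf p_i\|\ge\rho+r$.

(iii) For a stop $\mathbf u$, the point $\mathbf p_i+\rho\mathbf u$ of the object is within $3\eta$ of the mark. Near the mark, $\mathcal W$ consists of the cavity alone, so $\mathbf u\cdot\mathbf d_i<0$. For a tangent pair, squaring $\|\mathbf p_i-\mathbf p_j\|>2\rho$ gives $\ell<\|\mathbf d_i-\mathbf d_j\|^2/20$. For an open gate, squaring the definition gives $\ell<\|\mathbf d_i\|^2/(2\rho+2r)$. ∎

**Lemma 2.** *Safe displacements are collision-free. While they remain safe, straight plans can do the following.*

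(i) *Move the robot within a room, cross any gate with negative form, and push an object in the direction $-\mathbf u$ from any of its windows $\mathbf u$.*

(ii) *Take one object between any two safe positions, the others being fixed, provided that its windows positively span the plane and the robot can visit them repeatedly.*

*Proof.* Safe objects lie in their cavities. A tangent pair has $\|\mathbf p_i-\mathbf p_j\|\ge2\rho-\ell>2\rho$, and other pairs are disjoint because $\eta$ is small.

(i) In the coordinates of a port, the object lies in the half-plane $s\le\mathbf u\cdot\mathbf d_i$. At a gate with form $\ell<0$, the robot descends along $t=5r$, crosses along $s=r+\ell/2$, and climbs along $t=-5r$, or does the reverse. This clears both the object and the triangle. At a window, it approaches along $-\mathbf u$ to the contact position $\mathbf p_i+(\rho+r)\mathbf u$ and continues in the same direction.

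(ii) Write the required displacement as $-\sum_j\alpha_j\mathbf u_j$, where the $\mathbf u_j$ are the windows and $\alpha_j\ge0$. Push by $\alpha_j/M$ from each window in turn, and repeat $M$ times. The object stays within $O(1/M)$ of the segment between the two positions. The safe set is open and convex, so a large $M$ suffices. ∎

The next lemma contains the only use of the hypothesis $\theta<\pi/2$.

**Lemma 3.** (i) *Suppose that the forms of certain gates, stops and tangent pairs are all nonpositive only when the displacements of the disks involved vanish. Then these gates are never all open at once.*

(ii) *An open gate stays open while its object is pushed only from ports whose marks are within angle $2\gamma$ of the gate.*

*Proof.* (i) Collect the displacements involved into a vector $\mathbf d$. By compactness, the largest of the forms is at least $c\|\mathbf d\|$ for some constant $c>0$. If all the gates were open, Lemma 1(iii) would give $c\|\mathbf d\|<\|\mathbf d\|^2/10$. This fails for all small $\mathbf d$, including $\mathbf d=0$.

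(ii) For small $r$, the angle between $\mathbf p_i-\mathbf x$ and $\mathbf p_i-\mathbf g$ is at most $3\gamma$. A nonzero velocity $\dot{\mathbf p}_i$ thus makes an angle of at most $\theta+3\gamma<\pi/2$ with $\mathbf p_i-\mathbf g$. So $\|\mathbf p_i-\mathbf g\|$ does not decrease. ∎

## IV. FINITE CONTROL OF THE ROBOT'S ROUTE

### A. Crossings

A *noncrossing toggle-lock* has two states and two tunnels that do not cross. The toggle tunnel can be traversed in one direction in the first state and in the opposite direction in the second. Each traversal changes the state. The lock tunnel can be traversed freely in one state and not at all in the other.

We use the following result [10, Section 5 and Theorem 4.11]: *a finite planar network of noncrossing toggle-locks, their mirror images and branching hallways simulates a crossover*. A crossover consists of two crossing tunnels, each always traversable in both directions, with no passage from one to the other.

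**Proposition 1.** *A cell with one disk implements a noncrossing toggle-lock. Every plan obeys its rules, and straight plans perform all its permitted traversals.*

*Proof.* Give the disk a stop $(0,-1)$ and four windows $(\pm4,\pm3)/5$. Add gates $\mathbf u_0,\mathbf u_1,\mathbf u_2$, in clockwise order and within angle $\gamma$ of $(0,1)$. Put $\mathbf u_0$ to the left of the vertical and the other two to its right. An inner room runs around the bottom of the disk and joins the right mouth of $\mathbf u_2$, the four windows and the left mouth of $\mathbf u_0$. The toggle tunnel passes through $\mathbf u_0$, the inner room and $\mathbf u_2$. The lock tunnel is $\mathbf u_1$.

The stop, $\mathbf u_0$ and either of the other gates positively span the plane. By Lemma 3(i), $\mathbf u_0$ is never open together with $\mathbf u_1$ or $\mathbf u_2$. By Lemma 3(ii), the gate through which the robot leaves the inner room stays open until it returns. The same holds for a gate that is open at the start. So every plan obeys the rules.

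For $0<h\ll\eta$, the safe displacement $(\eta/2,h)$ makes the form of $\mathbf u_0$ negative, and $(-\eta/2,h)$ makes the forms of $\mathbf u_1$ and $\mathbf u_2$ negative. These positions represent the two states. By Lemma 2(ii), the robot can switch between them from the inner room. ∎

From now on rooms may cross. Each crossing is replaced by a crossover before $r$ and $\eta$ are chosen.

### B. Doors

A *door* has disks $P$ at $(-8,6)$ and $Q$ at $(0,0)$. Put $\mathbf u=(\cos\gamma,-\sin\gamma)$. Disk $P$ has stop $(0,1)$ and gate $-\mathbf u$. Disk $Q$ has stop $(0,-1)$ and gate $\mathbf u$. Both have a left window $(-1,0)$ and a right window $(1,0)$. Going clockwise around the cell, group the mouths as follows:

- the *button* is the left window of $Q$;
- the *entrance* contains the left window of $P$ and the first mouth of its gate;
- the *inner room* contains the second mouth of that gate, both right windows and the first mouth of the gate of $Q$;
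- the *exit* is the second mouth of the gate of $Q$.

The inner room is connected to nothing else. With $a=\eta/3$, the initial displacements are $\mathbf d_P=(-2a,-a/2)$ and $\mathbf d_Q=(-a,a/2)$.

**Proposition 2.** *No plan passes through a door from exit to entrance. Each passage from entrance to exit requires a visit to the button since the previous passage, or since the start. After such a visit, a straight plan can pass and restore the initial displacements.*

*Proof.* Let $f(\mathbf d)=(4,-3)\cdot\mathbf d$, and suppose that the forms of both gates, both stops and the tangent pair are nonpositive. Write $\mathbf d_Q=(q_1,q_2)$. Then $q_2\ge0$ and $q_1\le q_2\tan\gamma$. As $\tan\gamma<3/4$, we get $f(\mathbf d_Q)\le0$, with equality only if $\mathbf d_Q=0$. Symmetrically, $f(\mathbf d_P)\ge0$, with equality only if $\mathbf d_P=0$. The tangent pair gives $f(\mathbf d_P)\le f(\mathbf d_Q)$, so both displacements vanish. By Lemma 3(i), the two gates are never open together.

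The gate of $Q$ is open at the start and whenever it is crossed. By Lemma 3(ii), it then stays open until the button is visited. This proves the first two claims.

For the last claim, use only horizontal pushes. At the button, push the first coordinate of $\mathbf d_Q$ to $2a$. At the entrance, push that of $\mathbf d_P$ to $a$ and cross the gate of $P$. In the inner room, push $P$ back, then push $Q$ back, and cross the gate of $Q$. The two first coordinates differ by at least $a$ throughout, so $f(\mathbf d_Q)-f(\mathbf d_P)\ge4a-3a>0$ and the displacements are safe. Each gate has negative form when it is crossed. ∎

Joining the button of a door to its entrance gives a reusable *one-way passage*.

### C. Control graphs

Fix some cells, called the *memory*. A *control graph* is a finite directed graph in which each edge is labeled by a window or a gate of the memory. Labels may repeat.

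**Proposition 3.** *For every control graph there is a layout, with a room for each vertex, that has the following properties.*

(i) *Every plan starting in a vertex room traces a directed walk, possibly with its last edge unfinished. The memory is touched only from the port that labels the current edge. Completing an edge labeled by a gate requires crossing that gate.*

(ii) *A straight plan can follow any walk and make any safe pushes at the windows it visits, provided that each gate has negative form when its turn comes.*

*Proof.* Give each mouth of the memory its own room. For an edge $e$ from $q$ to $q'$, let $I$ and $O$ be the rooms of its label. For a gate we order them once and for all, and for a window $I=O$. Add a new room $R_e$, and one-way passages from $q$ to $R_e$ and from $R_e$ to $I$. Add a door $D_e$ from $O$ to $q'$, with its button in $R_e$.

Call $D_e$ *armed* if its button has been visited since its last passage, or since the start. Initially no $D_e$ is armed. A robot that leaves $q$ enters some $R_e$, arms only $D_e$, and can continue only to $I$. It can leave $I\cup O$ only through $D_e$, after which none of these doors is armed. Both claims follow by induction from Proposition 2 and Lemma 2. ∎

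## V. COUNTING WITH SHRINKING DISPLACEMENTS

### A. The counter cell

The counter cell has nine disks. Five are listed below. The other four, $X',Y',A',B'$, are the mirror images of $X,Y,A,B$ in the horizontal axis, including their marks.

| Disk | Center | Stop or gate |
|---|---|---|
| $X$ | $(0,6)$ | stop $(0,-1)$ |
| $Y$ | $(0,22)$ | stop $(0,1)$ |
| $A$ | $(-6,14)$ | gate $(-1,0)$ |
| $B$ | $(6,14)$ | gate $(4,3)/5$ |
| $T$ | $(-8,0)$ | gate $(-1,0)$ |

We call $X,Y,X',Y'$ *registers* and the other five disks *wedges*. Each of $A$ and $B$ is tangent to $X$ and $Y$, and $T$ is tangent to $X$ and $X'$. Apart from the mirror images there are no other tangencies.

The cell has two holes, bounded by $X,A,Y,B$ and by their mirror images. Each disk faces a hole along less than a half circle. We can therefore give every disk three windows on the outer boundary that positively span the plane.

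Write $\mathbf d_X=(\xi-h,\,h)$ and $\mathbf d_Y=(-y,\,-k)$, and use primed letters for the mirrored coordinates of $X'$ and $Y'$. The stops say that $h,k,h',k'>0$. If a wedge has displacement $\mathbf e=(e_1,e_2)$, its two tangent pairs and its gate have negative forms exactly when
$$
\begin{array}{llll}
A:&3e_1-4e_2<3\xi-7h,&3e_1+4e_2<-3y-4k,&-e_1<0;\\
B:&-3e_1-4e_2<-3\xi-h,&-3e_1+4e_2<3y-4k,&4e_1+3e_2<0;\\
T:&4e_1+3e_2<4\xi-h,&4e_1-3e_2<4\xi'-h',&-e_1<0.
\end{array}\tag{1}
$$
In each row the left sides have rank two, and they cancel with the positive weights $(1,1,6)$, $(25,7,24)$ and $(1,1,8)$, respectively. A row is therefore solvable in $\mathbf e$ exactly when the same weighted sum of its right sides is positive. With $\lambda=7/25$, these conditions are
$$
\begin{aligned}
A:&\quad y+\tfrac73h+\tfrac43k<\xi,\\
B:&\quad \xi+\tfrac13h+\tfrac{28}{75}k<\lambda y,\\
T:&\quad -\xi'+\tfrac14h+\tfrac14h'<\xi .
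\end{aligned}\tag{2}
$$
The true geometry enforces (2) up to an error that is quadratic in the right side alone. Below, $C$ denotes absolute constants, which may change from line to line.

**Lemma 4.** *Write any line of (2) as $v+a_1h_1+a_2h_2<\kappa w$, where $h_1,h_2$ are the two variables among $h,k,h'$ that occur in it. Whenever the corresponding gate is open,*
$$v+\tfrac12(a_1h_1+a_2h_2)\le\kappa w+Cw^2 .$$

*Proof.* Let $S=|v|+|w|+h_1+h_2$. The two registers involved have displacements at most $CS$. By Lemma 1(iii), the row of (1) holds with $C(S^2+\|\mathbf e\|^2)$ added to each right side. The largest of its left sides is at least a positive constant times $\|\mathbf e\|$. Hence $\|\mathbf e\|\le C(S+\|\mathbf e\|^2)$, and so $\|\mathbf e\|\le CS$ for small $\eta$. The weighted sum of the row now gives
$$v+a_1h_1+a_2h_2\le\kappa w+CS^2 .$$
Put $\Delta=v+\frac12(a_1h_1+a_2h_2)-\kappa w$. Eliminating $v$, we obtain
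$$\Delta+\tfrac12(a_1h_1+a_2h_2)\le C(\Delta^2+w^2+h_1^2+h_2^2).$$
All variables are $O(\eta)$, and $a_1,a_2,h_1,h_2>0$. The left side therefore absorbs the terms in $h_1^2$ and $h_2^2$, and it absorbs the term in $\Delta^2$ when $\Delta>0$. Thus $\Delta\le Cw^2$. ∎

### B. Counter actions

The cell supports three actions.

- DOWN: cross the gate of $A$ and then the gate of $B$.
- UP: cross the gate of $A'$ and then the gate of $B'$.
- TEST: cross the gate of $T$.

Actions are performed one after another under the following *access rule*. The register $X$ may be touched only between the two crossings of a DOWN, and $Y$ may not be touched during that time. The same holds for $X'$, $Y'$ and UP. Wedges may be touched at any time.

Fix a rational $\sigma$ with $0<\sigma\ll\eta$. Given integers $m,m'\ge0$, initialize the cell by
$$
\xi=2\sigma\lambda^{m},\quad h=\tfrac1{10}\sigma\lambda^{m},\qquad
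\xi'=-\sigma\lambda^{m'},\quad h'=\tfrac1{10}\sigma\lambda^{m'},\tag{3}
$$
with $y=y'=0$ and $k=k'=\sigma$. *Park* the wedges $A,A',T$ at displacement $(-\eta/2,0)$ and $B,B'$ at $(\eta/2,0)$. These displacements are safe.

Each DOWN adds one to the index $m$, and each UP adds one to $m'$. The *value* of the cell is $m'-m$.

**Proposition 4.** *Under the access rule:*

(i) *A plan can complete a TEST only when the value is nonnegative. At that moment, $X$ is within distance $\lambda^m$ of a wall.*

(ii) *Straight pushes can carry out every finite sequence of actions in which each TEST occurs at a nonnegative value.*

*Proof.* (i) Consider a DOWN. By Lemma 4, the first crossing gives $y\le\xi_{\rm old}+C\xi_{\rm old}^2$. The second gives $\xi_{\rm new}\le\lambda y+Cy^2$, with the same $y$ by the access rule. Both right sides are increasing functions on the small range in question. Hence
$$\xi_{\rm new}\le\phi(\xi_{\rm old}),\qquad\phi(s)=\lambda s+C_0s^2,$$
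for an absolute constant $C_0$. The same bound holds for $\xi'$ under UP.

For small $\eta$, the map $\phi$ is increasing on this range and satisfies $|\phi(s)|\le|s|/2$. For $s\ne0$, its iterates obey
$$\frac{\phi^{j}(s)}{\lambda^js}=\prod_{i=0}^{j-1}\Bigl(1+\frac{C_0}{\lambda}\phi^{i}(s)\Bigr).$$
Since $\sum_i|\phi^i(s)|\le2|s|$, the product lies in $[\frac45,\frac54]$ for all $j$ and all $|s|\le2\sigma$. Starting from (3), we conclude that between actions
$$\xi\le\tfrac52\sigma\lambda^m,\qquad\xi'\le-\tfrac45\sigma\lambda^{m'} .$$
At a TEST, Lemma 4 therefore gives
$$\tfrac45\sigma\lambda^{m'}+\tfrac18h\ \le\ \xi+C\xi^2\ \le\ \tfrac{11}4\sigma\lambda^m .$$
If $m'<m$, the right side is at most $0.77\,\sigma\lambda^{m'}$, a contradiction. The same inequality gives $h\le22\sigma\lambda^m<\lambda^m$, and $X$ is within distance $h$ of the wall at its stop.

(ii) Between actions we keep the wedges parked and maintain
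$$\xi-3h>\tfrac32\sigma\lambda^m,\qquad\xi'-3h'>-\tfrac32\sigma\lambda^{m'}.\tag{4}$$
These inequalities hold for (3). To perform DOWN, choose $0<k<h/2$ and proceed in two steps.

1. Move $Y$ to the position with this $k$ and $y=\xi-3h$. Condition $A$ of (2) holds. Move wedge $A$ to a solution of its row of (1), cross its gate, and park it.
2. Move $X$ to $\xi_{\rm new}=\lambda y-2k$, $h_{\rm new}=k$. Condition $B$ holds. Move wedge $B$ to a solution of its row, cross its gate, and park it.

Now $\xi_{\rm new}-3h_{\rm new}=\lambda(\xi-3h)-5k$, so a sufficiently small $k$ preserves (4). The action UP is performed in the same way. When $m'\ge m$, adding the inequalities (4) gives $\xi+\xi'>3(h+h')$. Condition $T$ then holds, so the robot can place wedge $T$, cross its gate and park it.

The register positions just specified have displacements at most $3\sigma$, and the corresponding solutions of (1) have size $O(\sigma)$. Since $\sigma\ll\eta$, each move joins two safe positions, and Lemma 2(ii) carries it out. ∎

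## VI. LOW-LEVEL IMPLEMENTATION OF A COUNTER PROGRAM

A two-counter program has two kinds of instruction besides halting. One increments a counter. The other takes a zero branch if the counter is zero, and otherwise decrements it and takes a second branch. By Minsky's theorem [15], there is a fixed deterministic program for which halting from the counter values $(N,0)$ is undecidable. We append two decrement loops, so that it empties both counters before halting.

**Theorem 1.** *For every $\theta\in[0,\pi/2)$ there are a polygonal workspace with holes, a robot, finitely many congruent objects, goals and a tolerance, all rational, and a computable sequence of rational free starting configurations $\mathbf z_N$, such that it is undecidable whether the task starting at $\mathbf z_N$ is solvable. The configurations $\mathbf z_N$ differ only in the positions of two objects. Every solvable task in the sequence has a straight solution.*

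*Proof.* Represent each program counter $c$ by two counter cells $c^+$ and $c^-$, with values $c$ and $-c$. These four cells form the memory. Build a control graph with a vertex for each instruction, joined by paths that perform the following actions.

| Transition | Actions |
|---|---|
| increment of $c$ | UP on $c^+$, DOWN on $c^-$ |
| decrement branch | DOWN on $c^+$, UP on $c^-$, TEST on $c^+$ |
| zero branch | TEST on $c^-$ |

Each TEST is one edge. Each UP or DOWN is two edges with its own middle vertex. At every vertex, add a loop for each window that the access rule permits there. Apply Proposition 3, and start the robot in the room of the first instruction.

Connect the room of the halting instruction to a square hall of side $40$, away from everything else. Put one further object at the center of the hall, with its goal at distance $2$. The goal of every other object is its nominal center, and $\delta=1$. By Lemma 1(i), the caged objects always meet their goals. The task is therefore solvable exactly when the robot can reach the halting room.

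For $\mathbf z_N$, initialize the cells $c^+$ and $c^-$ of the first counter with $(m,m')=(0,N)$ and $(N,0)$, respectively. Initialize the other two cells with $(0,0)$. By (3), only two objects have positions that depend on $N$. The workspace and the parameters $r,\eta,\sigma$ do not depend on $N$.

Suppose that a $\theta$-plan reaches the halting room. By Proposition 3(i), it follows a walk in the control graph and obeys the access rule. By Proposition 4(i), it completes a decrement branch only if the counter was at least $1$. The counters therefore remain nonnegative at instruction vertices. It completes a zero branch only if $-c\ge0$, that is, only if $c=0$. The walk thus follows the run of the program, and the program halts.

Conversely, if the program halts, Propositions 3(ii) and 4(ii) turn its run into a straight plan that reaches the halting room. ∎

The theorem applies to every model of pushing that allows all straight plans and allows only $\theta$-plans. It is thus unaffected by the differential drive constraint, or by the details of sticking and slipping inside the cone.

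**Corollary 1.** *In the workspace of Theorem 1, there is no computable positive integer function $F$ such that every solvable task starting at $\mathbf z_N$ has a solution of clearance at least $1/F(N)$.*

*Proof.* Let $M$ be the largest value that a counter $c$ takes in a halting run. At the last zero test of $c$, the index $m$ of $c^-$ equals the initial value of $c$ plus the number of its increments, so $m\ge M$. By Proposition 4(i), every solution has clearance at most $\lambda^M$. The function $F$ would thus give a computable bound on both counters in every halting run. We could then decide halting by simulating the program until it halts, exceeds the bound or repeats a state. ∎

## VII. PLANNING WITH A GRIPPER

We return to arbitrary tasks, with objects of arbitrary radii.

**Lemma 5.** *Two configurations joined by a $\pi$-plan are also joined by transits and swings. Hence reachability is the same for all $\theta\in[\pi/2,\pi]$.*

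*Proof.* Suppose that the robot touches object $i$, and let $R=r+\rho_i$. Choose nonparallel unit vectors $\mathbf v_1,\mathbf v_2$ close to $(\mathbf p_i-\mathbf x)/R$. Move the robot around the object until this direction is $\mathbf v_1$, and swing through an angle $s_1$. Do the same with $\mathbf v_2$ and $s_2$.

At $s_1=s_2=0$, the displacement of the object has independent partial derivatives $R\mathbf v_1^\perp$ and $R\mathbf v_2^\perp$. Small swings therefore produce every small displacement. All other constraints are strict, so these motions are free. After a final transit, we reach every nearby contact configuration with the other objects unchanged.

Transits and swings are reversible, so being joined by them is an equivalence relation. Its class is locally constant along any push, and hence constant. ∎

**Theorem 2.** *For $\theta\in[\pi/2,\pi]$, solvability of a task is decidable.*

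*Proof.* By Lemma 5 we may take $\theta=\pi$, so that plans are reversible. For $J\subseteq\{1,\dots,n\}$, write $\mathbf z\sim_J\mathbf z'$ if the two configurations are joined by a plan that moves only objects in $J$. Let $\mathcal A_J$ be the set of free configurations from which each object in $J$ can be touched by such a plan. It is a union of $\sim_J$-classes. A *$J$-slice* is the set of free configurations with given positions of the objects outside $J$.

We first show that the class of any $\mathbf z\in\mathcal A_J$ is open in its $J$-slice. By reversibility, there is a plan from $\mathbf z$ to itself that moves only objects in $J$ and pauses in contact with each of them. The sets of times at which different objects are touched are disjoint and compact. For $j\in J$, choose a smooth function $\chi_j$ that equals $1$ near the contact times of $j$ and $0$ near all other contact times. Choose a smooth function $\tau_j$ that rises from $0$ to $1$ during the pause at $j$ and is otherwise constant.

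Given small vectors $\mathbf e_j$, replace
$$\mathbf p_j\ \text{ by }\ \mathbf p_j+\tau_j\mathbf e_j,\qquad \mathbf x\ \text{ by }\ \mathbf x+\sum_{j\in J}\chi_j\tau_j\mathbf e_j .$$
Near each contact time, the position of the robot relative to the touched object is unchanged. All remaining constraints have uniform slack. The result is therefore a plan from $\mathbf z$ that displaces each $j\in J$ by $\mathbf e_j$. The free robot positions near its endpoint form a small disk with at most one larger disk removed, which is path connected. A final transit proves the claim.

The classes in $\mathcal A_J$ are thus open in their slices and path connected. So they are the connected components of the $J$-slices of $\mathcal A_J$.

Next, for a semialgebraic family of sets defined over $\mathbb Q$, the relation "in the same component of the same fiber" is semialgebraic and computable. To see this, take a cylindrical decomposition adapted to the family, with the parameters first [16]. The nonempty fibers of its cells are connected. Whether one of them meets the closure of another is a first-order condition on the parameters. Components are given by chains of such adjacencies, and only finitely many chains need to be considered.

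We now compute $\mathcal A_J$ and $\sim_J$ by induction on $|J|$, starting from the free space $\mathcal A_\emptyset$. An object does not move before it is first touched. Hence $\mathbf z\in\mathcal A_J$ exactly when, for each $j\in J$, some $\mathbf z'\sim_{J\setminus\{j\}}\mathbf z$ has the robot touching $j$. Also, $\mathbf z\sim_J\mathbf z'$ exactly when, for some $K\subseteq J$, both lie in one component of a $K$-slice of $\mathcal A_K$. For the forward implication, take $K$ to be the set of objects that the plan moves.

Both descriptions are effective and semialgebraic. Solvability is then a first-order sentence over the reals, which is decidable [16]. ∎

## VIII. CONCLUSION AND FUTURE WORK

For disks moved one at a time with positive clearance among polygonal walls, a complete planner exists exactly when the cone of object velocities has half-angle at least $\pi/2$. The gripper of [1] reaches this threshold without ever reversing. A robot that can only push inside a narrower cone has no complete planner, even with a perfect map, and no computable choice of safety margin preserves all of its solvable tasks.

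The construction has limits. Its walls are aligned exactly, and the clearance of its plans is positive but not bounded below uniformly. The number of objects is fixed but large. The caged objects do not satisfy the goal separation assumption of [1]. Sliding along walls and pushing several objects in a chain are excluded as collisions. It would be interesting to find the smallest number of objects for which pushing is undecidable, and to learn whether separation assumptions on both the starts and the goals restore decidability.
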